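# Binary Partitions and the Dimension-Free Rate of the BFGS Method with Exact Line Searches and an Initial Error of Finite Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The product version of the BFGS method with exact line searches is applied to a uniformly convex function with a bounded, Lipschitz continuous Hessian. The initial matrix is assumed to differ from the inverse Hessian at the minimizer by a matrix of rank at most $m$. For every dimension and every $j$, we find the exact exponent with which the worst-case $j$th error depends on a small initial distance to the minimizer. For $m=0$ and large dimension it is half the number of partitions of $2j+2$ into powers of two. For fixed $m$, the best rate valid in all dimensions is $\exp(-\Theta(f(j)))$, where $f'(x)=f(x/2)$ and $f(0)=1$. In Hilbert space this rate is attained by a single run, which starts with the exact inverse Hessian at the minimizer and has R-order one.

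AMS(MOS) Classification No. 90C30, 90C53, 65K05

Key Words: Variable metric methods, superlinear convergence, lower bounds, Hilbert space, binary partitions.

## 1. Introduction.

Ritter [11] gave a product form $H=CC'$ of the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method. For exact line searches and uniformly convex functions with Lipschitz continuous Hessian, he deduced superlinear convergence from a relation between consecutive traces. The number $n$ of variables hardly enters that relation. After a constant is subtracted, the initial trace is controlled by the rank and relative size of the error in the initial matrix.

The sharper estimates in the literature do depend on $n$. These include $n$-step quadratic convergence (Burmeister [1]) and the estimate $\|x_{j+1}-z\|=O(\|x_j-z\|\,\|x_{j-n+1}-z\|)$, where $z$ is the minimizer. Schuller [14] and Ritter [12] proved the latter under additional conditions on the iterates; see also Powell [10]. It fails in general [15], and the Q-order can be one [7]. The non-asymptotic bounds in [5] and [13] have the form $\exp(-cj\log j)$. The doubly exponential bound in [6] concerns a modified method and again depends on $n$. In Hilbert space, Griewank [4] obtained local superlinear convergence when the error in the initial matrix is compact.

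This paper asks how far superlinear convergence can be improved by a bound that does not depend on $n$. We keep Ritter's assumptions and take the favorable case in which the initial matrix differs from the inverse Hessian at $z$ by a matrix of rank at most $m$. A quadratic function is then minimized in at most $m+1$ steps, so one might expect $m+1$ to replace $n$ in the estimates above. It does not. We determine the worst-case $j$-step order for all $j$, $n$ and $m<n$. For $m=0$ and large $n$ the orders are

$$1,\ 2,\ 3,\ 5,\ 7,\ 10,\ 13,\ 18,\ 23,\ 30,\ \dots$$

For fixed $m$, the number of correct digits guaranteed in all dimensions is bounded above and below by multiples of Mahler's function $f(j)=j^{(1/2+o(1))\log_2 j}$, once $j$ is large. This grows faster than every power of $j$ and more slowly than every exponential.

Three ideas are borrowed. Lemma 1 is the argument of Byrd and Nocedal [2]. Products of singular values are a familiar tool for linear Krylov methods; see Moret [9]. The interpolation of prescribed gradients at the end of Lemma 6 is the device used in [7] and [15].

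## 2. Statement of the problem and notation.

Let $X$ be a real Hilbert space of dimension $n$, $2\le n\le\infty$, where $n=\infty$ means $X=\ell^2$. We write $x'y$ for the inner product and $xy'$ for the corresponding operator of rank one. Let $F$ be twice continuously differentiable on $X$ with Hessian $G(x)$. As in [11], suppose that for some positive $\mu,\eta,L$

$$\mu I\le G(x)\le \eta I,\qquad \|G(x)-G(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in X. \tag{2.1}$$

The algorithm is invariant under affine changes of variables and under scaling of $F$. We may therefore assume, after changing $\mu$ and $\eta$, that the minimizer is $z=0$ and that

$$F(0)=0,\qquad G(0)=I,\qquad L=1. \tag{2.2}$$

Let $0\le m<n$ be an integer. A *problem of type* $(n,m)$ consists of such a function, a starting point $x_0$, and a symmetric initial operator $H_0$ with

$$\kappa^{-1}I\le H_0\le\kappa I,\qquad \operatorname{rank}(H_0-I)\le m. \tag{2.3}$$

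The orders mentioned in the introduction are the integers $t_j=t_j(n,m)$ defined by

$$t_0=\dots=t_m=1,\qquad t_{k+1}=t_k+t_{\nu(k)}\quad(k\ge m), \tag{2.4}$$

where

$$\nu(k)=\max\Big\{\Big\lfloor\frac{k-m}{2}\Big\rfloor,\ k-n+1\Big\}.$$

Note that $(k-m-1)/2\le\nu(k)\le k$. With

$$N_j=\min\{m+j,\ n-1\},\qquad M_j=j+N_j$$

we have $M_0=m$ and

$$\nu(k)=j\quad\text{if and only if}\quad M_j\le k<M_{j+1}. \tag{2.5}$$

The first entry in the definition of $\nu(k)$ gives the maximum as long as $k\le 2n-m-2$. Hence

$$t_j(n,m)=t_j(\infty,m)\qquad\text{if } 2n\ge j+m+1. \tag{2.6}$$

For larger $k$, (2.4) becomes the recursion associated with the estimate of Schuller and Ritter. Our main concern is with the steps before this happens.

Let $b(i)$ be the number of partitions of $i$ into powers of two. The relations $b(2i+1)=b(2i)$ and $b(2i)=b(2i-2)+b(i)$ show that

$$t_j(\infty,0)=\tfrac12\, b(2j+2).$$

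The continuous counterpart of this sequence (Mahler [8]) is

$$f(x)=\sum_{l=0}^\infty 2^{-l(l-1)/2}\,\frac{x^l}{l!},\qquad f'(x)=f(x/2),\quad f(0)=1. \tag{2.7}$$

It is increasing and convex for $x\ge0$. In particular $f(k+1)\ge f(k)+f(k/2)$, so that $t_j(\infty,m)\le f(j)$. Moreover,

$$\log f(x)=\frac{(\log x)^2}{2\log 2}+O(\log x\,\log\log x)\qquad(x\to\infty). \tag{2.8}$$

The upper estimate in (2.8) follows by maximizing $2^{-l(l-1)/2}x^l$ over $l$. The lower one follows from the term with $l=\lfloor\log_2x\rfloor$.

## 3. The algorithm.

Let $H_0=C_0C_0'$ and $g_j=\nabla F(x_j)$. With exact line searches, a cycle of the algorithm in [11] takes the following form.

**Step 1.** Put $s_j=C_jC_j'g_j$.

**Step 2.** Let $\sigma_j$ minimize $F(x_j-\sigma s_j)$ over $\sigma\ge0$, and put $x_{j+1}=x_j-\sigma_js_j$.

**Step 3.** Put

$$C_{j+1}=C_j+\frac{s_j\big((\sqrt{\sigma_j}-1)g_j+g_{j+1}\big)'C_j}{s_j'g_j}.$$

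If some $g_j$ vanishes, the algorithm stops and we set $x_k=0$ for $k\ge j$. Otherwise define

$$H_j=C_jC_j',\qquad p_j=\frac{s_j}{\|s_j\|},\qquad \ell_j=\|\sigma_js_j\|,\qquad d_j=\frac{g_j-g_{j+1}}{\ell_j},\qquad V_j=I-\frac{p_jd_j'}{d_j'p_j}.$$

Since $p_j'g_{j+1}=0$, Step 3 multiplies $C_j$ on the left by $V_j+\sqrt{\sigma_j}\,s_jg_j'/(s_j'g_j)$. Together with $V_jH_jg_j=0$, this gives the BFGS formula [11, Theorem 1]

$$H_{j+1}=V_jH_jV_j'+\frac{p_jp_j'}{d_j'p_j}. \tag{3.1}$$

We need two consequences of (3.1). First, $V_j'g_{j+1}=g_{j+1}=g_j-\ell_jd_j$, and therefore

$$s_{j+1}=-\ell_jV_jH_jd_j. \tag{3.2}$$

Second, put

$$P_j=I-p_jp_j',\qquad E_j=H_j-I,\qquad e_j=\frac{d_j}{d_j'p_j}-p_j .$$

Then $e_j'p_j=0$ and $V_j=P_j-p_je_j'$, so that

$$E_{j+1}=P_jE_jP_j-p_j(P_jH_je_j)'-(P_jH_je_j)p_j'+\Big(e_j'H_je_j+\frac1{d_j'p_j}-1\Big)p_jp_j'. \tag{3.3}$$

## 4. Upper bounds.

In this section we consider problems of type $(n,m)$ with $\|x_0\|\le r$. All constants depend only on $\mu,\eta,\kappa,m,r$. In particular they are independent of $n$ and $j$. The value of $K$ may change from line to line.

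Put $\rho_j=\sqrt{2F(x_j)}$. This sequence is nonincreasing, and $\rho_j$, $\|x_j\|$, $\|g_j\|$ agree up to constant factors. The vector $d_j$ is the image of $p_j$ under the mean of $G$ over the segment from $x_j$ to $x_{j+1}$. Thus

$$d_j'p_j\ge\mu,\qquad \|d_j\|\le\eta,\qquad \|d_j-p_j\|+\|e_j\|\le K\rho_j. \tag{4.1}$$

Ritter's trace relation omits the term belonging to the current search direction. We make a similar omission and study

$$A_j=P_jE_j,$$

but we use products of singular values in place of traces. Lemma 3 shows that each step uses up one factor of such a product, while the bound on the rank grows by at most one. At most two new factors are therefore needed in step $j$, and both can be taken to be $\rho_j$. This is the origin of the index $\lfloor (k-m)/2\rfloor$ in (2.4).

**Lemma 1.**

There are $q<1$ and $K$ such that $\rho_j\le q^j\rho_0$, $\|H_j\|\le K$ and $\|H_j^{-1}\|\le K$ for all $j$.

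**Proof:**

The operator $B_j=H_j^{-1}$ differs from $I$ by an operator of finite rank. Hence

$$\Psi_j=\operatorname{tr}(B_j-I)-\log\det B_j$$

is defined. It is the sum of the nonnegative numbers $\lambda-1-\log\lambda$ over the eigenvalues of $B_j$, and $\Psi_0\le K$ by (2.3).

Let $\beta_j=p_j'B_jp_j$ and $\zeta_j=(g_j'p_j)^2/\|g_j\|^2=\beta_j^2/\|B_jp_j\|^2$. The inverse form of (3.1) and its determinant are

$$B_{j+1}=B_j-\frac{B_jp_jp_j'B_j}{\beta_j}+\frac{d_jd_j'}{d_j'p_j},\qquad \det B_{j+1}=\frac{d_j'p_j}{\beta_j}\det B_j .$$

Consequently, by (4.1),

$$\begin{aligned}\Psi_{j+1}-\Psi_j&=\Big(\frac{\|d_j\|^2}{d_j'p_j}-1-\log d_j'p_j\Big)-\Big(\frac{\beta_j}{\zeta_j}-1-\log\frac{\beta_j}{\zeta_j}\Big)+\log\zeta_j\\&\le K\rho_j+\log\zeta_j .\end{aligned} \tag{4.2}$$

Summation gives $\prod_{i<j}\zeta_i\ge e^{-Kj}$, and therefore $\sum_{i<j}\zeta_i\ge je^{-K}$.

The exact line search reduces $F$ by at least $(g_j'p_j)^2/(2\eta)$, and $\|g_j\|^2\ge2\mu F(x_j)$. Thus $\rho_{j+1}^2\le(1-\mu\zeta_j/\eta)\rho_j^2$, which proves $\rho_j\le q^j\rho_0$. Now $\sum\rho_j\le K$, so (4.2) gives $\Psi_j\le K$. This confines the spectrum of $B_j$ to a fixed compact subinterval of $(0,\infty)$. ∎

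For an operator $A$ of finite rank, let $\pi_l(A)$ be the product of its $l$ largest singular values. Here $\pi_0(A)=1$, and $\pi_l(A)=0$ if $l>\operatorname{rank}A$. For $1\le l\le n$, this number is the maximum of $|\det(Y'AZ)|$ over all systems $Y$ and $Z$ of $l$ orthonormal vectors. For $\rho>0$ put

$$\pi_l(A;\rho)=\max_{0\le i\le l}\rho^{\,l-i}\pi_i(A).$$

This is nondecreasing in $\rho$, and

$$\pi_l(A;\rho)=\rho^{\,l-N}\pi_N(A;\rho)\qquad\text{if }\operatorname{rank}A\le N\le l. \tag{4.3}$$

**Lemma 2.**

i) If $\operatorname{rank}D\le1$, then $\pi_l(A+D;\rho)\le(1+\|D\|/\rho)\,\pi_l(A;\rho)$.

ii) If $p$ and $u$ are unit vectors and $Ap=\varepsilon u$, then $|\varepsilon|\,\pi_l\big((I-uu')A;\rho\big)\le\pi_{l+1}(A;\rho)$.

**Proof:**

For an $i\times i$ matrix $T$ we have $\det(T+xy')=\det T+y'(\operatorname{adj}T)x$ and $\|\operatorname{adj}T\|=\pi_{i-1}(T)$. Taking $T=Y'AZ$ gives

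$$\pi_i(A+D)\le\pi_i(A)+\|D\|\,\pi_{i-1}(A).$$

Multiplication by $\rho^{l-i}$ proves i).

For ii) put $B=(I-uu')A$, so that $Bp=0$ and $u'B=0$. Suppose $\pi_i(B)>0$, and let $Y$ and $Z$ consist of the first $i$ left and right singular vectors of $B$. They are orthogonal to $u$ and to $p$, respectively. The matrix $(u,Y)'A(p,Z)$ is block triangular with diagonal blocks $\varepsilon$ and $Y'BZ$. Hence $|\varepsilon|\pi_i(B)\le\pi_{i+1}(A)$, and we again multiply by $\rho^{l-i}$. ∎

**Lemma 3.**

If $g_j\neq0$, then $\operatorname{rank}A_j\le N_j$. If also $g_{j+1}\ne0$, then

$$\rho_{j+1}\,\pi_l(A_{j+1};\rho_{j+1})\le K_1\,\rho_j\,\pi_{l+1}(A_j;\rho_j)\qquad\text{for all }l\ge0,$$

with a constant $K_1$ that is also independent of $l$.

**Proof:**

Let $S_j$ be the span of the range of $E_0$ and of $g_0,\dots,g_j$. Suppose that the range of $E_j$ lies in $S_j$. Then $p_j\in S_j$, and $e_j$ and $H_je_j$ lie in $S_{j+1}$. By (3.3), the range of $E_{j+1}$ lies in $S_{j+1}$. By induction, the range of $A_j$ lies in $P_jS_j$, which has dimension $\dim S_j-1\le N_j$.

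Next put

$$\tilde A=A_jP_j+(V_jH_jd_j)p_j'=A_j+(V_jH_jd_j-P_jH_jp_j)p_j'.$$

By (4.1) and Lemma 1, $\tilde A-A_j$ has rank at most one and norm at most $K\rho_j$. By (3.2),

$$\tilde Ap_j=-\frac{\|s_{j+1}\|}{\ell_j}\,p_{j+1},\qquad P_{j+1}\tilde A=P_{j+1}P_jE_jP_j .$$

It follows from (3.3) that $A_{j+1}-P_{j+1}\tilde A$ is a sum of two operators, each of rank at most one and norm at most $K\rho_j$. We apply part i) of Lemma 2 twice, then part ii), and then part i) once more. The result is

$$\frac{\|s_{j+1}\|}{\ell_j}\,\pi_l(A_{j+1};\rho_j)\le K\,\pi_{l+1}(A_j;\rho_j).$$

The assertion follows because $\ell_j\le K\rho_j$, $\rho_{j+1}\le K\|s_{j+1}\|$ and $\rho_{j+1}\le\rho_j$. ∎

We may take $K_1\ge\mu^{-1/2}\ge1$. Then the numbers $a_j=K_1\rho_j$ satisfy $\|x_j\|\le a_j$.

**Lemma 4.**

There is a constant $K_2$ such that, for all $j\ge0$,

$$a_j\le \Pi_j:=K_2\|x_0\|\prod_{k=m}^{j-1}a_{\nu(k)} .$$

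The product is empty for $j\le m$.

**Proof:**

We may assume $g_j\neq0$. Put $\omega_k=1$ for $k<m$ and $\omega_k=\rho_{\nu(k)}$ for $k\ge m$. We show by induction on $j$ that

$$\rho_j\,\pi_l(A_j;\rho_j)\le K_0K_1^j\,\rho_0\prod_{k<j+l}\omega_k\qquad(0\le l\le N_j). \tag{4.4}$$

For $j=0$ this holds with any constant $K_0\ge\max\{1,\|A_0\|,\rho_0\}^m$.

Suppose that (4.4) holds for $j$, and let $l\le N_{j+1}$. If $l+1\le N_j$, the inequality for $j+1$ follows at once from Lemma 3. Otherwise (4.3) gives

$$\pi_{l+1}(A_j;\rho_j)=\rho_j^{\,l+1-N_j}\,\pi_{N_j}(A_j;\rho_j).$$

There are $l+1-N_j$ indices $k$ with $M_j\le k<j+1+l$. All of them are smaller than $M_{j+1}$, so $\omega_k=\rho_j$ for each of them by (2.5). Lemma 3 and the case $l=N_j$ of (4.4) now give the inequality for $j+1$.

Finally, take $l=0$ in (4.4) and use $\rho_0\le\sqrt\eta\,\|x_0\|$. This proves the lemma with $K_2=K_0K_1^{m+1}\sqrt\eta$. ∎

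**Theorem 1.**

There is a constant $K$, depending only on $\mu,\eta,\kappa,m$, such that for every problem of type $(n,m)$ with $\|x_0\|\le1$ the algorithm satisfies

$$\|x_j\|\le\big(K\|x_0\|\big)^{t_j(n,m)}\qquad\text{for all }j.$$

**Proof:**

Take $r=1$. By (2.4), $t_j=1+\sum_{k=m}^{j-1}t_{\nu(k)}$. Lemma 4 and induction therefore give $a_j\le(K_2\|x_0\|)^{t_j}$. ∎

Lemma 4 also gives a rate for starting points that are not close to the minimizer.

**Theorem 2.**

For every $r>0$ there are positive $K$ and $c$, depending only on $\mu,\eta,\kappa,m,r$, such that for every $n$ and every problem of type $(n,m)$ with $\|x_0\|\le r$ the algorithm satisfies

$$\|x_j\|\le K\exp(-c\,f(j))\qquad\text{for all }j.$$

**Proof:**

We have $a_j\le Kq^j$ and $\nu(k)\ge(k-m-1)/2$. Hence there is an index $J>m$, depending only on the stated constants, such that

$$\Pi_J\le e^{-1},\qquad a_j\le e^{-1}\quad\text{for } j\ge J':=(J-m-1)/2 .$$

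Put $\alpha_j=f(j+m+2)/f(J+m+2)$. For $j\geq m$, (2.7) gives

$$f(j+m+3)-f(j+m+2)\le f\Big(\frac{j+m+3}{2}\Big)\le f(\nu(j)+m+2),$$

so that $\alpha_{j+1}\le\alpha_j+\alpha_{\nu(j)}$.

We claim that $a_j\le e^{-\alpha_j}$ for $j\ge J'$ and $\Pi_j\le e^{-\alpha_j}$ for $j\ge J$. Up to the index $J$ this is true because $\alpha_j\le1$. For $j\ge J$ we have $J'\le\nu(j)\le j$, so by induction

$$a_{j+1}\le\Pi_{j+1}=\Pi_j\,a_{\nu(j)}\le e^{-\alpha_j-\alpha_{\nu(j)}}\le e^{-\alpha_{j+1}}.$$

This proves the theorem with $c=1/f(J+m+2)$. The indices below $J'$ are absorbed in $K$. ∎

## 5. Lower bounds.

We now construct problems for which each error $e_j$ delays the convergence twice, as long as the dimension permits. The operator $E_j$ will be nearly tridiagonal in an orthonormal system that begins with $p_j$. The algorithm then visits the vectors of this system one after the other, and the off-diagonal elements are approximately the quotients of consecutive errors. We choose $e_j$ so that the direction just visited is attached to the far end of the system, followed by a new direction. This adds two off-diagonal elements while the step removes one.

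Lemma 5 carries out one such step. Lemma 6 repeats it and finds a function with the resulting gradients.

Let $E$ be symmetric and $N\ge1$. Orthonormal vectors $v_0,\dots,v_N$ are called a *chain* for $E$, with *weights* $w_1,\dots,w_N>0$ and *defect* $\theta$, if $\|E\|\le\frac12$, if $E$ vanishes on their orthogonal complement, and if for $1\le k\le N$

$$Ev_k=w_k(v_{k-1}+\beta_kv_0+y_k),\qquad |\beta_k|\le\tfrac14,\quad v_0'y_k=0,\quad\|y_k\|\le\theta. \tag{5.1}$$

Changing the signs of all the vectors of a chain gives another chain with the same weights and defect.

**Lemma 5.**

There are absolute constants $\gamma_0,K_3>0$ with the following property. Let $0<\gamma\le\gamma_0$, $\theta\le\frac1{16}$, and $\bar N\in\{N,N+1\}$ with $\bar N<n$. Let $w_1,\dots,w_{\bar N+1}$ be positive, with $w_1\le\gamma$ and $w_{k+1}\le\gamma w_k$. Let $p=v_0,v_1,\dots,v_N$ be a chain for $E=H-I$ with weights $w_1,\dots,w_N$ and defect $\theta$.

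Then there is a vector $e$ with $e'p=0$ and $\|e\|\le4w_{N+1}$ such that, for

$$d=p+e,\qquad V=I-pd',\qquad \bar E=VHV'+pp'-I,$$

the operator $\bar E$ has a chain $\bar v_0,\dots,\bar v_{\bar N}$ with weights $w_2,\dots,w_{\bar N+1}$ and defect $\theta+K_3\gamma$, and

$$VHd=\varepsilon\bar v_0,\qquad \tfrac12w_1\le\varepsilon\le2w_1 .$$

**Proof:**

All constants implied by $O$ are absolute, and $\gamma_0$ is taken sufficiently small. Sums over $k$ are estimated by $\sum_{k\ge2}w_k\le2\gamma w_1$, so nothing depends on $N$.

Put $P=I-pp'$ and $v_{N+1}=p$. If $\bar N=N$, let $c=w_{N+1}v_N$. If $\bar N=N+1$, choose a unit vector $v_{N+2}$ orthogonal to $v_0,\dots,v_N$ and let

$$c=w_{N+1}v_N+w_{N+2}v_{N+2}.$$

In both cases $c'p=0$. Since $H\ge\frac12I$, there is a unique $e$ orthogonal to $p$ with $PHe=-c$, and $\|e\|\le2\|c\|\le4w_{N+1}$. As in (3.3),

$$\bar E=PEP+pc'+cp'+(e'He)pp',\qquad VHd=(I-pe')(PEp-c). \tag{5.2}$$

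Thus $\bar E$ vanishes on the orthogonal complement of $v_1,\dots,v_{\bar N+1}$. Put $y_k=0$ for $k>N$. From (5.1), (5.2) and $e'He=O(w_{N+1}^2)$ we obtain

$$\bar Ev_k=w_k\big(v_{k-1}+y_k+O(\gamma)\big)\qquad(2\le k\le\bar N+1). \tag{5.3}$$

By symmetry, the component of $\bar Ev_1$ along $v_k$ is at most $2w_k$ in absolute value for $k\ge2$. Hence

$$\bar Ev_1=\alpha v_1+O(\gamma w_1),\qquad \alpha=v_1'Ev_1,\qquad|\alpha|\le\theta w_1. \tag{5.4}$$

In particular $\|\bar E\|=O(\gamma)\le\frac12$.

Next write $VHd=\sum_{k=1}^{\bar N+1}h_kv_k$. By symmetry and (5.1),

$$PEp=w_1v_1+\sum_{k=1}^Nw_k\beta_kv_k .$$

The vector $c$ changes the coordinate with index $N$ by $O(\gamma w_N)$. If $\bar N=N+1$, it also gives $h_{N+2}=-w_{N+2}$. The remaining coordinate is $h_{N+1}=-e'(PEp-c)=O(\gamma w_{N+1})$. Therefore

$$h_1=w_1\big(1+\beta_1+O(\gamma)\big),\qquad|h_k|\le w_k\quad(k\ge2).$$

So $\varepsilon=\|VHd\|$ lies between $\frac12w_1$ and $2w_1$. The unit vector $\bar v_0=VHd/\varepsilon=\sum u_kv_k$ satisfies

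$$u_1>0,\qquad |u_k|\le 2w_k/w_1\quad(k\ge2),\qquad\bar v_0=v_1+O(\gamma).$$

The plane rotation that takes $v_1$ to $\bar v_0$ takes $v_k$, $k\ge2$, to

$$\bar v_{k-1}=v_k-u_k\hat v,\qquad \hat v=\frac{v_1+\bar v_0}{1+u_1}=v_1+\sum_{i\ge2}\frac{u_i}{1+u_1}v_i .$$

The vectors $\bar v_0,\dots,\bar v_{\bar N}$ are orthonormal, have the same span as $v_1,\dots,v_{\bar N+1}$, and satisfy $\bar v_{k-1}=v_k+O(\gamma)$. By (5.3) and (5.4), $\bar E\hat v=\alpha\bar v_0+O(\gamma w_1)$. Hence, for $2\le k\le\bar N+1$,

$$\bar E\bar v_{k-1}=w_k\Big(\bar v_{k-2}+y_k-\frac{\alpha u_k}{w_k}\bar v_0+O(\gamma)\Big),\qquad\Big|\frac{\alpha u_k}{w_k}\Big|\le2\theta .$$

Consider the sum of the last three terms in the parentheses. Its component along $\bar v_0$ is at most $3\theta+O(\gamma)\le\frac14$ in absolute value. Its component orthogonal to $\bar v_0$ has norm at most $\theta+O(\gamma)$. This is (5.1) for the new vectors. ∎

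**Lemma 6.**

Let $0\le m<n$, $0<r\le1$ and $1\le\lambda_0\le\lambda_1\le\cdots$. There are a problem of type $(n,m)$, with $\mu=\frac12$, $\eta=\kappa=2$ and $\|x_0\|\le r$, and positive numbers $T_j$ such that

$$\|x_j\|\ge e^{-T_j}\qquad\text{for all }j$$

and

$$T_j\le\log(1/r)+K_4\quad(j\le m),\qquad T_{k+1}\le T_k+\lambda_{\nu(k)}T_{\nu(k)}\quad(k\ge m). \tag{5.5}$$

The constant $K_4$ depends only on $m$. If $\lambda_j\to\infty$, then $F$ is infinitely differentiable.

**Proof:**

*The weights.* Fix a sufficiently small absolute constant $\gamma>0$. Let $\tau_k=\gamma^{k+1}2^{-k^2}$, except that for $m=0$ we take $\tau_0=\tau_1$. Starting from $R_0=r/2$, define

$$w_{k+1}=\begin{cases}\tau_k,&k<m,\\ \tau_k\,R_{\nu(k)}^{\lambda_{\nu(k)}},&k\ge m,\end{cases}\qquad R_{k+1}=\tfrac14w_{k+1}R_k .$$

The numbers $R_j^{\lambda_j}$ are nonincreasing and at most one. Put $j_0=0$ if $m\ge1$ and $j_0=1$ if $m=0$. Then

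$$w_{j+1}\le\gamma2^{-j},\qquad w_{k+1}\le\gamma2^{-j}w_k\qquad(k>j\ge j_0). \tag{5.6}$$

*The matrices and gradients.* Given $H_j$ and $g_j\neq0$, let $s_j=H_jg_j$ and $p_j=s_j/\|s_j\|$. We shall choose $e_j$ orthogonal to $p_j$, put

$$d_j=p_j+e_j,\qquad\ell_j=g_j'p_j>0,\qquad g_{j+1}=g_j-\ell_jd_j,$$

and define $H_{j+1}$ by (3.1). Then $p_j'g_{j+1}=0$, so (3.2) holds. We arrange that, for each $j\ge j_0$, the operator $E_j$ has a chain that begins with $p_j$ and has the $N_j$ weights $w_{j+1},\dots,w_{M_j}$.

If $m\ge1$, take orthonormal $v_0,\dots,v_m$ and put

$$E_0=\gamma^{-1/2}\sum_{k=1}^mw_k\,(v_{k-1}+\sqrt\gamma\,v_k)(v_{k-1}+\sqrt\gamma\,v_k)' .$$

This operator has rank $m$ and norm at most $4\sqrt\gamma$. The vectors $v_k$ form a chain for it with all $\beta_k=0$ and defect $3\sqrt\gamma$. Let $g_0$ be the positive multiple of $H_0^{-1}v_0$ for which $\ell_0=R_0$.

If $m=0$, then $w_1=w_2=:w$. Take $H_0=I$, orthonormal vectors $p_0$ and $v$, $g_0=R_0p_0$ and $e_0=-wv$. Then

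$$s_1=\ell_0w\,(v+wp_0),\qquad E_1=w(p_0v'+vp_0')+w^2p_0p_0',\qquad E_1(p_0-wv)=wv .$$

Hence $p_1$ and $(p_0-wv)/\sqrt{1+w^2}$ form a chain for $E_1$ with weight $w_2$ and defect $O(\gamma)$.

For $j\ge j_0$ we choose $e_j$ by Lemma 5, with $N=N_j$, $\bar N=N_{j+1}$, and $\gamma2^{-j}$ in place of $\gamma$. The weights are admissible by (5.6). The defects never exceed $O(\sqrt\gamma)+2K_3\gamma\le\frac1{16}$. By (3.2), $p_{j+1}=-\bar v_0$, so a change of signs gives the next chain. The construction thus continues indefinitely.

In all cases $\|s_{j+1}\|/\ell_j$ lies between $\frac12w_{j+1}$ and $2w_{j+1}$. Also $\ell_j/\|s_j\|=p_j'H_j^{-1}p_j$ lies between $\frac23$ and $2$. Consequently

$$\tfrac14w_{j+1}\le\frac{\ell_{j+1}}{\ell_j}\le4w_{j+1}\le\tfrac1{10},\qquad R_j\le\ell_j\le\tfrac12 . \tag{5.7}$$

Since $\nu(M_j)=j$, we also have

$$\|e_j\|\le4w_{M_j+1}\le4\gamma\,\ell_j^{\lambda_j}. \tag{5.8}$$

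*The function.* Define $x_j=\sum_{i\ge j}\ell_ip_i$. By (5.7),

$$\tfrac89\ell_j\le\|x_j\|\le\tfrac{10}9\ell_j,$$

and in particular $\|x_0\|\le r$. Since $g_j\to0$, we have $g_j=\sum_{i\ge j}\ell_id_i$. By (5.7) and (5.8), the difference $\Delta_j=g_j-x_j=\sum_{i\ge j}\ell_ie_i$ satisfies

$$\|\Delta_j\|\le5\gamma\,\ell_j^{1+\lambda_j}.$$

Fix a smooth function $\chi$ of one variable that equals $1$ near $0$ and vanishes on $[\frac1{25},\infty)$. Put

$$F(x)=\tfrac12\|x\|^2+\sum_{j\ge0}\Delta_j'(x-x_j)\,\chi\big(\|x-x_j\|^2/\ell_j^2\big).$$

The $j$th term of the sum is supported in the shell $\frac12\ell_j\le\|x\|\le2\ell_j$. These shells are disjoint and lie in the unit ball. The $l$th derivative of the $j$th term has norm at most $c_l\gamma\,\ell_j^{2+\lambda_j-l}$, where $c_l$ depends only on $l$ and $\chi$.

For $l\le3$ and $x\neq0$, the $l$th derivative of the sum is therefore $O(\gamma\|x\|^{3-l})$. Thus $F$ is twice continuously differentiable, with $F(0)=0$, $\nabla F(0)=0$ and $G(0)=I$. Both $\|G(x)-I\|$ and the Lipschitz constant of $G$ are $O(\gamma)$. For small $\gamma$, (2.1)–(2.3) hold with the stated constants. If $\lambda_j\to\infty$, each derivative of the sum tends to zero at the origin faster than every power of $\|x\|$, so $F$ is infinitely differentiable.

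By construction, $\nabla F(x_j)=g_j$, $x_{j+1}=x_j-\ell_jp_j$ and $p_j'g_{j+1}=0$. As $F$ is strictly convex, $x_{j+1}$ is its minimizer on the search ray. Hence the algorithm, started with $x_0$ and $C_0=H_0^{1/2}$, generates exactly these points.

*The estimate.* Choose an absolute constant $a\ge1$ such that the numbers $Q_k=a(k+m+24)^2$ satisfy $\log(4/\tau_k)\le\frac18Q_k$ for all $k$. Put

$$T_k=\log(1/R_k)+Q_k .$$

Then $\|x_j\|\ge\frac89R_j\ge e^{-T_j}$. The first part of (5.5) holds because, for $j\le m$, the quotient $R_j/r$ is bounded below by a positive number depending only on $m$.

For $k\ge m$ we have $Q_{k+1}-Q_k\le\frac18Q_k$. We also have $Q_{\nu(k)}\ge\frac14Q_k$, because $\nu(k)\ge(k-m-1)/2$. Therefore

$$T_{k+1}-T_k=\lambda_{\nu(k)}\log\frac1{R_{\nu(k)}}+\log\frac4{\tau_k}+Q_{k+1}-Q_k\le\lambda_{\nu(k)}T_{\nu(k)} .\qquad∎$$

**Theorem 3.**

For every $m\ge0$ there is $c>0$ with the following property. For every $n$ with $\max\{2,m+1\}\le n\le\infty$ and every $0<r\le1$, there is a problem of type $(n,m)$, with $\mu=\frac12$, $\eta=\kappa=2$ and $\|x_0\|\le r$, for which the algorithm satisfies

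$$\|x_j\|\ge(cr)^{t_j(n,m)}\qquad\text{for all }j.$$

**Proof:**

Take all $\lambda_j=1$ in Lemma 6. Comparison of (5.5) with (2.4) gives $T_j\le t_j\,(\log(1/r)+K_4)$. The assertion follows with $c=e^{-K_4}$. ∎

The function in Theorem 3 depends on $r$ but not on $j$. Together, Theorems 1 and 3 determine the worst case for $\mu\le\frac12$ and $\eta,\kappa\ge2$. For $0<r\le1$, the supremum of $\|x_j\|$ over all problems of type $(n,m)$ with $\|x_0\|\le r$ lies between $(cr)^{t_j}$ and $(Kr)^{t_j}$, with $c$ and $K$ independent of $j$, $n$ and $r$.

By (2.6) and $t_j(\infty,m)\le f(j)$, the function $f$ in Theorem 2 cannot be replaced by one of larger order, even if only finite dimensions are admitted. In Hilbert space a single run shows this.

**Theorem 4.**

Let $X=\ell^2$ and $H_0=I$.

i) There are a function $F$ satisfying (2.1) and (2.2), a point $x_0$, and constants $c_1,c_2>0$ such that the algorithm satisfies

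$$\exp(-c_2f(j))\le\|x_j\|\le\exp(-c_1f(j))\qquad\text{for all large }j.$$

ii) There are an infinitely differentiable function $F$ satisfying (2.1) and (2.2) and a point $x_0$ such that

$$\lim_{j\to\infty}\frac{\log\log(1/\|x_j\|)}{(\log j)^2}=\frac1{2\log2}.$$

In both cases the R-order is one. That is, no bound $\|x_j\|\le\exp(-c\,\vartheta^j)$ with $c>0$ and $\vartheta>1$ holds for all large $j$.

**Proof:**

Apply Lemma 6 with $n=\infty$, $m=0$ and $r=1$, so that $\nu(k)=\lfloor k/2\rfloor$. Fix $j$ and put $\lambda=\lambda_j$. By convexity and (2.7),

$$f(\lambda(k+1))\ge f(\lambda k)+\lambda f(\lambda k/2).$$

Induction in (5.5) gives $T_k\le K_4f(\lambda k)$ for $k\le j$. Hence

$$\|x_j\|\ge\exp\big(-K_4f(j\lambda_j)\big)\qquad\text{for all }j.$$

With $\lambda_j=1$, this estimate and Theorem 2 prove i). With $\lambda_j=\log(j+3)$, the function $F$ is infinitely differentiable, and ii) follows from the same estimate, Theorem 2 and (2.8). In both cases $\log\log(1/\|x_j\|)=o(j)$, which is the last assertion. ∎

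**Remark:**

The low order in Theorem 4 is caused by the updates. There $H_0=G(0)^{-1}$, and keeping this matrix fixed would give local quadratic convergence. More generally, $t_{m+1}=2$. Theorem 1 therefore shows that resetting $C_j$ to $C_0$ after every $m+1$ steps gives local convergence of R-order at least $2^{1/(m+1)}$ for problems of type $(n,m)$ in every dimension. Without resets, no R-order above one holds in all dimensions.

With exact line searches, the Davidon–Fletcher–Powell method generates the same points as the BFGS method (Dixon [3]). All four theorems thus apply to it as well.
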